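\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Z}{\mathcal{Z}(\phi)}
\newcommand{\QF}{\mathcal{Q}(\phi\,|\,F)}
\newcommand{\QFS}{\mathcal{Q}(\phi\,|\,F,S)}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Exactly identified heteroskedastic SVARs: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bacchiocchi, Bastianin, Kitagawa and Mirto give a necessary and sufficient
condition for zero restrictions to identify a heteroskedastic structural vector
autoregression in which several shocks have the same relative variance shift. This paper
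gives a simpler proof of their theorem, with sign restrictions allowed as in the original.
The existing proof of necessity builds a continuous path of orthogonal matrices, one column
after another. We replace that construction with the bisection of one angle. The argument
uses a dimension count and the existence of a minimum on a compact set.
\end{abstract}

\begin{flushleft}
\textit{Keywords}: Heteroskedastic SVAR, eigenvalue multiplicity, zero restrictions, local
and global identification.
\end{flushleft}

\section{Introduction}
\label{sec:intro}

A break in the variances of the shocks can identify a structural vector autoregression
(SVAR), provided that no two variances change in the same proportion. When some of them do,
the corresponding shocks of the heteroskedastic SVAR (HSVAR) can be rotated among themselves
without affecting the reduced form. The main theorem of \citet[Theorem 2]{BBKM}, henceforth
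BBKM, says when zero restrictions remove this freedom. Suppose that, in a group of $m$ shocks
with a common variance shift, the $j$-th shock carries at most $m-j$ zero restrictions. Then
the model is exactly identified if and only if all these bounds are attained and no
restriction is redundant.

The harder half is necessity. The theorem allows sign restrictions, which may exclude every
solution of the equality restrictions that is far from a given one. It is therefore not
enough to find a second solution when the condition fails. One must show that other solutions
come arbitrarily close to the first. BBKM do so by moving one column of an orthogonal matrix
and making all the later columns of its group follow continuously.

The contribution of this paper is to show that the later columns need no control at all. If a
solution were isolated but not unique up to signs, it would have a closest rival, where
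closeness is judged at the first column in which the two differ. Take the bisector of those
two columns and fill in the later columns in any permitted way. The result is a closer rival,
which is a contradiction. This argument needs no path of solutions, no stability of rank
under perturbation and no continuous choice of null vectors.

The paper proceeds as follows. Section \ref{sec:lit} discusses earlier work. Section
\ref{sec:HSVAR} sets out the model and states the results, and Section \ref{sec:concl}
concludes. The proofs, which use no result from the SVAR literature, are in Appendix
\ref{app:proofs}.

\subsection{Related literature}
\label{sec:lit}

Identification through changes in volatility was developed by \citet{SF01}, \citet{Rigobon03}
and \citet{LL08}, among others. \citet{Milunovich26} gives a short unified account of what
the variances alone identify, and refers to BBKM for the use of zero restrictions within a
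group of shocks. We know of no proof of the theorem of BBKM other than their own.

For homoskedastic SVARs, the counting rule and the column-by-column construction of the
orthogonal matrix are due to \citet[Theorem 7 and Algorithm 1]{RWZ10}. \citet{BK21} show that
the rule must be supplemented by non-redundancy. These two results do not involve sign
restrictions beyond a normalization. They also do not assume upper bounds on the numbers of
zeros, which we do, following BBKM. Under such bounds, \citet{ARW18} and \citet{GK21} use the
same construction to draw orthogonal matrices. For general patterns of restrictions an
isolated solution need not be unique; see \citet{BK22}.

Several ingredients of our proof come from this work. The dimension count and the sufficiency
argument are the standard ones, and appear in BBKM. So does the idea of looking at the last
column that is free to move. Normalized averages of two admissible columns are familiar from
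the proofs that impulse response identified sets are convex in \citet{GMS18}, \citet{GK21}
and BBKM. What we add is the use of one such average against a closest rival, in place of the
perturbation argument.

\section{HSVARs with zero and sign restrictions: definitions and identification}
\label{sec:HSVAR}

\subsection{Econometric framework}
\label{sec:model}

The model for the $n$-vector $y_t$ is
\begin{equation}
\label{eq:model}
A_0y_t=A_+z_t+\varepsilon_t,\qquad z_t=(1,y_{t-1}',\ldots,y_{t-l}')',
\end{equation}
where $A_0$ is invertible and has unit diagonal. The Gaussian shocks $\varepsilon_t$ have
covariance matrix $\Lambda_1$ up to a known break date and $\Lambda_2$ afterwards. Both
matrices are diagonal and positive definite. The structural parameter
$\theta=(A_0,A_+,\Lambda_1,\Lambda_2)$ generates the reduced-form parameter
$\phi=(B,\Omega_1,\Omega_2)$ through
\begin{equation}
\label{eq:rf}
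B=A_0^{-1}A_+,\qquad
\Omega_1=A_0^{-1}\Lambda_1A_0^{-1\prime},\qquad
\Omega_2=A_0^{-1}\Lambda_2A_0^{-1\prime}.
\end{equation}
The variance shifts are the diagonal entries of $\Lambda=\Lambda_1^{-1}\Lambda_2$, and they
are ranked in nonincreasing order. They take $k$ distinct values
$\lambda^1>\cdots>\lambda^k$, whose multiplicities $m_1,\ldots,m_k$ are fixed as part of the
model.

\subsection{Preliminary results on admissible parameters}
\label{sec:prelim}

We recall the usual passage from $\theta$ to an orthogonal matrix. Let $L$ be the Cholesky
factor of $\Omega_1=LL'$, and put $Q=L^{-1}A_0^{-1}\Lambda_1^{1/2}$. By Eq.~\eqref{eq:rf} and
the unit diagonal of $A_0$,
\[
QQ'=I_n,\qquad L^{-1}\Omega_2L^{-1\prime}=Q\Lambda Q',\qquad
\diag(Q'L^{-1})=\Lambda_1^{-1/2}.
\]
Hence $\lambda^1,\ldots,\lambda^k$ are the eigenvalues of the symmetric matrix
$L^{-1}\Omega_2L^{-1\prime}$, and $\phi$ determines $\Lambda$. The eigenspaces
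$E^1,\ldots,E^k$ are mutually orthogonal, with $\dim E^i=m_i$. The columns $q_1,\ldots,q_n$
of $Q$ fall into $k$ consecutive blocks. Those of the $i$-th block, also written
$q_1^i,\ldots,q_{m_i}^i$, lie in $E^i$.

Conversely, let $Q$ be any orthogonal matrix with $q_j^i\in E^i$ for all $i,j$ that satisfies
the \emph{sign normalization}: $D=\diag(Q'L^{-1})$ has strictly positive diagonal entries.
Substitution in Eq.~\eqref{eq:rf} shows that
\begin{equation}
\label{eq:inverse}
A_0=D^{-1}Q'L^{-1},\qquad A_+=A_0B,\qquad \Lambda_1=D^{-2},\qquad \Lambda_2=D^{-2}\Lambda
\end{equation}
generates $\phi$. The two constructions are inverse to each other, so we may work with $Q$ in
place of $\theta$.

\medskip
\noindent\textit{Zero and sign restrictions}
\smallskip

\noindent The zero restrictions on $q_j^i$ are given by an $f_j^i\times n$ matrix
$F_j^i(\phi)$. For instance, a zero in entry $(r,g)$ of $A_0$ requires $q_r$ to be orthogonal
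to the $g$-th column of $L^{-1}$. The columns of $Q$ are thus subject to the linear conditions
\begin{equation}
\label{eq:linear}
q_j^i\in E^i,\qquad F_j^i(\phi)\,q_j^i=0,\qquad i=1,\ldots,k,\quad j=1,\ldots,m_i.
\end{equation}
Sign restrictions, if there are any, are written $\mathbf S(\phi,Q)\geq0$.

\begin{defin}[Solutions and admissible matrices]
\label{def:adm}
A \emph{solution} at $\phi$ is an orthogonal matrix satisfying Eq.~\eqref{eq:linear}. We
write $\Z$ for the set of solutions and $\QF$ for the set of those that satisfy the sign
normalization. The members of $\QF$ that also satisfy the sign restrictions are
\emph{admissible}, and they form the set $\QFS$.
\end{defin}

Let $\Phi_{\mathcal M}$ be the set of reduced forms generated by the restricted model, so
that $\QFS$ is nonempty for each $\phi\in\Phi_{\mathcal M}$. ``Almost every'' refers to a
fixed nonzero measure on $\Phi_{\mathcal M}$.\footnote{BBKM take a measure equivalent to
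Lebesgue measure in local coordinates. The choice plays no role in the proof.}

\begin{defin}[Exact identification]
\label{def:exact}
The HSVAR is \emph{exactly identified} if $\QFS$ has exactly one element for almost every
$\phi\in\Phi_{\mathcal M}$.
\end{defin}

\begin{defin}[Non-redundancy]
\label{def:nonred}
Let the columns of the $n\times m_i$ matrix $V_i$ be an orthonormal basis of $E^i$. The zero
restrictions are \emph{non-redundant} at $(\phi,Q)$ if, for all $i$ and $j$, the
$(f_j^i+j-1)\times m_i$ matrix
\begin{equation}
\label{eq:M}
M_j^i=\big(F_j^i(\phi)',\,q_1^i,\ldots,q_{j-1}^i\big)'\,V_i
\end{equation}
has full row rank. A matrix with no rows has rank zero.
\end{defin}

\subsection{Exact identification under equal variance shifts}
\label{sec:main}

We keep the standing hypotheses of BBKM.

\begin{assump}[Number of zero restrictions]
\label{ass:count}
For all $i$ and $j$, $f_j^i\leq m_i-j$.
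\end{assump}

\begin{assump}[Sign restrictions do not isolate a solution]
\label{ass:sign}
For almost every $\phi\in\Phi_{\mathcal M}$, if $\QFS=\{Q\}$, then $Q$ is already an isolated
point of $\QF$.
\end{assump}

Assumption \ref{ass:sign} is automatic when there are no sign restrictions, or when they are
continuous in $Q$ and hold strictly at the matrix in question. It allows them to exclude any
solutions outside a neighbourhood of that matrix. The following is Theorem 2 of BBKM.

\begin{theorem}[Exact identification with repeated eigenvalues]
\label{theo:main}
Under Assumptions \ref{ass:count} and \ref{ass:sign}, the HSVAR is exactly identified if and
only if $f_j^i=m_i-j$ for all $i$ and $j$ and, for almost every $\phi\in\Phi_{\mathcal M}$,
the zero restrictions are non-redundant at some (equivalently, every) admissible $Q$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:proofs}.
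\end{proof}

The theorem follows at once from a statement about a single reduced form, which involves
neither null sets nor Assumption \ref{ass:sign}.

\begin{prop}[Local and global identification]
\label{prop:local}
Let Assumption \ref{ass:count} hold. For every $\phi\in\Phi_{\mathcal M}$ and every
$Q\in\QF$, the following are equivalent:
\begin{itemize}
\item[(a)] $f_j^i=m_i-j$ for all $i$ and $j$, and the zero restrictions are non-redundant at
$(\phi,Q)$;
\item[(b)] $Q$ is the only element of $\QF$;
\item[(c)] $Q$ is an isolated point of $\QF$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\begin{remark}
BBKM state their hypothesis on sign restrictions in words, and Assumption \ref{ass:sign} is
the property that their proof uses. No other reading gives a stronger theorem. Indeed, the
assumption is needed only when the model is exactly identified, and in that case the
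conclusion of the theorem implies it, by Proposition \ref{prop:local}. It cannot be dropped,
since two opposite weak inequalities can imitate a zero restriction.
\end{remark}

\begin{remark}
The following example shows why the implication from (c) to (a) needs an argument. Let $n=3$,
$\Omega_1=I_3$ and $\Omega_2=2I_3$, and set entries $(1,2)$ and $(2,1)$ of $A_0$ to zero. Then
$\QF$ consists of the matrices with
\[
q_1=(\cos s,\,0,\,\sin s)',\qquad q_2=(0,\,\cos t,\,\sin t)',\qquad q_3=q_1\times q_2,
\]
where $|s|,|t|<\pi/2$ and $st=0$. At a point with $s=0$ and $t\neq0$ the first column is free
to move, but any move makes $t$ jump to zero. A small change in one column therefore need not
extend to a nearby solution. The proof below never asks that it should, because it compares
two solutions only up to the first column in which they differ.
\end{remark}

The same bisection gives information when identification fails. The next result is not needed
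for Theorem \ref{theo:main}.

\begin{prop}[Range of sign-invariant quantities]
\label{prop:range}
Let Assumption \ref{ass:count} hold and let $\phi\in\Phi_{\mathcal M}$. If
$\eta:\Z\to\mathbb R$ is continuous and does not depend on the signs of the columns, then its
range is a compact interval, possibly a single point.
\end{prop}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

Forecast error variance shares are examples of such quantities. The range of $\eta$ is its
identified set under the zero restrictions alone when the sign normalization is imposed with
weak inequalities, as in \citet{GK21}.

\section{Conclusion}
\label{sec:concl}

The identification theorem of BBKM rests on two facts. The conditions on each column, other
than unit length, are linear once the earlier columns are given, and every partial solution
can be completed. Together they rule out a closest rival, so an isolated solution is unique up
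to signs. Uniqueness means that each column is forced by the earlier ones, and this is the
counting rule together with non-redundancy.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}
\label{app:proofs}

The set $\Z$ is compact, and changing the signs of columns maps it onto itself. A
\emph{partial solution} is a list of orthonormal vectors, possibly empty, that satisfy
Eq.~\eqref{eq:linear} when taken as the leading columns of a matrix. A vector \emph{can
follow} a partial solution if appending it gives another one. A \emph{rival} of $Q$ is a
solution other than the $2^n$ matrices $(\pm q_1,\ldots,\pm q_n)$.

\begin{proof}[Proof of Proposition \ref{prop:local}]
\emph{Step 1: every partial solution extends to a solution.} Let the next column be the $j$-th
of block $i$, and form $M_j^i$ from the columns already chosen. Since $E^i$ is orthogonal to
the earlier blocks, the vectors that can follow are exactly the $V_ix$ with $\|x\|=1$ and
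$M_j^ix=0$. By Assumption \ref{ass:count},
\begin{equation}
\label{eq:dim}
\dim\ker M_j^i\;\geq\;m_i-(f_j^i+j-1)\;\geq\;1.
\end{equation}
So we can keep appending columns until there are $n$.

\smallskip
\emph{Step 2: (a) holds if and only if $Q$ has no rival.} Condition (a) says that both
inequalities in Eq.~\eqref{eq:dim} are equalities at every column of $Q$. Equivalently, for
every $r$, only $\pm q_r$ can follow $q_1,\ldots,q_{r-1}$. If this holds, every solution
agrees with $Q$ up to sign, column by column. If it fails, append a vector other than
$\pm q_r$ and use Step 1 to obtain a rival.

\smallskip
\emph{Step 3: if (c) holds, then $Q$ has no rival.} The sign normalization is an open
condition, so $Q$ is isolated in $\Z$. By symmetry, so is each $(\pm q_1,\ldots,\pm q_n)$. The
rivals therefore form a compact set. Suppose that it is nonempty, and let $r-1<n$ be the
largest number of leading columns that a rival shares with $Q$. Among the rivals that begin
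with $q_1,\ldots,q_{r-1}$, compactness gives one whose $r$-th column $p_r$ makes the smallest
angle $\alpha$ with $q_r$. We have $p_r\neq\pm q_r$, since otherwise this rival, after a sign
change if needed, would share $r$ leading columns with $Q$. Thus $0<\alpha<\pi$. By linearity,
the bisector
\begin{equation}
\label{eq:bisector}
b=\frac{p_r+q_r}{\|p_r+q_r\|}
\end{equation}
can follow $q_1,\ldots,q_{r-1}$. Its angle with $q_r$ is $\alpha/2$, so $b\neq\pm q_r$. Step 1
extends $q_1,\ldots,q_{r-1},b$ to a rival, contradicting the minimality of $\alpha$.

\smallskip
By Step 2, (a) implies (b), because the sign normalization retains only $Q$ among the matrices
$(\pm q_1,\ldots,\pm q_n)$. Trivially (b) implies (c). By Steps 3 and 2, (c) implies (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Fix $\phi\in\Phi_{\mathcal M}$ outside the null set of Assumption \ref{ass:sign}. If some
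admissible $Q$ satisfies (a), then it satisfies (b), and so $\QFS=\{Q\}$. Conversely, if
$\QFS=\{Q\}$, then $Q$ satisfies (c) by Assumption \ref{ass:sign}, and hence (a). Thus, for
almost every $\phi$, the admissible matrix is unique if and only if some admissible matrix
satisfies (a), in which case ``some'' and ``every'' coincide. This is the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
The range is compact and nonempty. Suppose that it omits a number $c$ lying between two of its
points. Then $\{\eta\leq c\}$ and $\{\eta\geq c\}$ split $\Z$ into two nonempty compact sets,
each invariant under sign changes. Choose $P$ in the first and $Q$ in the second so that they
share the largest possible number $r-1$ of leading columns and, subject to this, the angle
$\alpha$ between $p_r$ and $q_r$ is smallest. As in Step 3, $0<\alpha<\pi$, and there is a
solution $R$ that begins with $q_1,\ldots,q_{r-1},b$, with $b$ as in Eq.~\eqref{eq:bisector}.
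The vector $b$ makes the angle $\alpha/2$ with both $p_r$ and $q_r$. Since $R$ lies in one of
the two sets, either $(R,Q)$ or $(P,R)$ contradicts the choice of $(P,Q)$.
\end{proof}

\end{document}
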